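\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{corollary}[theorem]{\sc Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proof}{\noindent{\em Proof. }}
\newcommand{\proofend}{\hfill$\Box$\medskip}

\title{Agreement on a Closed Manifold:\\ A Curvature Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents on a closed Riemannian manifold meet in pairs, at short range and
on a schedule fixed in advance, and each pair moves to its geodesic
midpoint. We show that the sign of the curvature decides what such a
system can do. If no sectional curvature is positive, nearby orbits stay
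close forever under every schedule. If a sectional curvature is positive
at even one point, the dynamics is universal: for any continuous self-map
of a cube, there are a number of agents, a periodic schedule, and an open
set of initial configurations for which the distances between designated
agents follow the map forever, with arbitrarily small error per period.
Universality survives small noise and extends to Kuramoto oscillators on
spheres of dimension at least two with positive, symmetric, time-periodic
couplings.
\end{abstract}

\section{Introduction}\label{intro}

Place $n$ agents on a Riemannian manifold $M$ and fix a sequence
$G_0,G_1,\ldots$ of matchings on them. At time $t$, the two ends of each
edge of $G_t$ move to the midpoint of the shortest geodesic between them.
When $M$ is a Euclidean space, this is a bidirectional agreement system in
the sense of Chazelle~\cite{chazEnergy}. He proved that the total
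$s$-energy
$$
{\mathcal E}(s)=\sum_{t\geq 0}\,\sum_{\{i,j\}\in G_t}
\dist(x_i(t),x_j(t))^s
$$
of such a system is finite for all $s>0$, whatever the graphs, so that
every orbit converges. Phases, headings, and attitudes, however, live on
closed manifolds. The theory reaches them only when the agents start in a
convex region; the application to Kuramoto oscillators
in~\cite{chazEnergy}, for instance, requires an open half-circle. We ask
what bidirectional agreement is capable of without that assumption.

We answer this question for every closed manifold. There are exactly two
regimes, and the sign of the sectional curvature separates them. With
nonpositive curvature, convergence may fail, but a relative form of the
$1$-energy stays bounded and sensitivity to initial conditions is
impossible. With a patch of positive curvature, however small, a periodic
schedule can approximate any continuous dynamical system on a cube. The
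agents have no memory, the schedule never looks at their positions, and
every interaction is symmetric and attractive.

\subsection{Gossip on a Manifold}\label{model}

Throughout, $M$ is a smooth, connected Riemannian manifold of dimension
$d\geq 1$ that is {\em closed}, ie, compact and without boundary. If
$\dist(x,y)$ is less than the injectivity radius $r_0$, we write
$[x,y]_\theta$ for the point at fraction $\theta$ of the way along the
shortest geodesic from $x$ to $y$. The agents are numbered
$0,\ldots,n-1$, and a {\em network} is a sequence of matchings on them.
{\em Gossip} is the dynamics
\begin{equation}\label{gossip}
x_i(t+1)=x_j(t+1)=[x_i(t),x_j(t)]_{1/2}
\qquad\text{for each }\{i,j\}\in G_t ,
\end{equation}
with unmatched agents staying put. The length of an edge is the distance
between its ends just before the move. We consider only orbits whose edges
are shorter than $r_0$, so the cut locus plays no role.

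\paragraph{Universality.}
Given $m<n$ and a unit of length $\ell>0$, define the {\em readout}
$h:M^n\to[0,1]^m$ by
$$
h_j(x)=\text{the point of $[0,1]$ nearest to }\
\dist(x_0,x_j)/\ell-1\qquad(1\leq j\leq m).
$$
Gossip on $M$ is {\em universal} if, for every $m\geq 1$, every continuous
$\Phi:[0,1]^m\to[0,1]^m$, and all $\eps,r>0$, there exist $n$, $\ell$, a
network of some period $T$ whose matchings have a connected union, and a
connected open set $U\subseteq M^n$ such that:
\begin{itemize}
\item[(U1)] $h(U)=[0,1]^m$;
\item[(U2)] along any orbit that starts in $U$, all edges are shorter
than $r$;
\item[(U3)] along any such orbit,
$\|h(x(t+T))-\Phi(h(x(t)))\|_\infty\leq\eps$ for $t=0,T,2T,\ldots$
\end{itemize}
The readout merely measures $m$ distances, so it does none of the work.
Condition (U3) bounds the error made in each period, not the accumulated
error, but it holds for all time. Behavior of $\Phi$ that tolerates small
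errors, such as a horseshoe or a finite automaton with well-separated
states, is therefore reproduced forever.

\paragraph{Other rules.}
A {\em merge rule} is a continuous map $\mu(x,y)=\mu(y,x)$, defined for
nearby points, such that
\begin{equation}\label{merge}
\dist\bigl(\mu(x,y),[x,y]_{1/2}\bigr)=O\bigl(\dist(x,y)^3\bigr).
\end{equation}
It may replace the midpoint in~(\ref{gossip}). An orbit is
{\em $\eta$-perturbed} if, after each step, every agent may be displaced
arbitrarily by a distance of at most $\eta$.

\medskip

The Euclidean theory of agreement over changing networks is well
understood~\cite{moreau,chazEnergy,chazSharp}. On manifolds, convergence
is known locally~\cite{tron} and, under curvature and diameter
assumptions, for random gossip~\cite{bellachehab}. The global results
concern mostly fixed graphs. Markdahl, Thunberg, and
Gon\c{c}alves~\cite{mtg} proved that Kuramoto oscillators on $S^d$,
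$d\geq 2$, reach consensus from almost every initial state over any fixed
connected undirected graph. Markdahl~\cite{markdahl} showed that this
fails on multiply connected manifolds, where a ring of agents can wind
around a noncontractible loop. With directed graphs, Sarlette and
Sepulchre~\cite{sarlette} obtained periodic and quasiperiodic motions on
the circle, and Sidorenko and Thunberg~\cite{sidorenko} recently found
attracting rotations on spheres. Chaos occurs in Euclidean averaging
systems whose graphs are directed and depend on the
state~\cite{chazInfluence}. The networks considered here are undirected
and independent of the state.

\subsection{The Dichotomy}\label{results}

We say that $M$ has {\em some positive curvature} if at least one tangent
$2$-plane has positive sectional curvature. Lengths of curves in $M^n$ are
measured in the maximum norm over the agents. The proofs are
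in~\S\ref{proofs}.

\begin{theorem}\label{main}
For a closed connected Riemannian manifold $M$, the following are
equivalent:
\begin{itemize}
\item[\rm(i)] $M$ has some positive curvature.
\item[\rm(ii)] Gossip on $M$ is universal.
\item[\rm(iii)] For every $r>0$, there are a periodic network and a smooth
compact arc of initial configurations, with all edges along their orbits
shorter than $r$, whose image at time $t$ has length growing exponentially
in $t$.
\end{itemize}
\end{theorem}

The implication from (i) to (ii) is the main result. It does not depend on
the exact form of the interaction.

\begin{theorem}\label{robust}
If $M$ has some positive curvature, then gossip with any merge rule is
universal. Moreover, the network and the set $U$ can be chosen so that
{\rm(U2)} and {\rm(U3)} hold for all $\eta$-perturbed orbits, for some
$\eta>0$.
\end{theorem}

On the other side of the dichotomy, the energy method survives in relative
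form. What it controls is the discrepancy between two orbits.

\begin{theorem}\label{tame}
Suppose that no sectional curvature of $M$ is positive. Fix any network
and an orbit $x(t)$ of~{\rm(\ref{gossip})} whose edges are shorter than
$r_0/2$. Let $x'(t)$ be another orbit and put
$\delta_i(t)=\dist(x_i(t),x_i'(t))$. If $\delta=\max_i\delta_i(0)<r_0/4$,
then $\delta_i(t)\leq\delta$ for all $i,t$, and
$$
\sum_{t\geq 0}\,\sum_{\{i,j\}\in G_t}|\delta_i(t)-\delta_j(t)|
\leq n^2\delta .
$$
\end{theorem}

The total $s$-energy itself cannot be saved in either regime. This is a
by-product of the construction.

\begin{theorem}\label{diverge}
For any closed connected $M$ of positive dimension, any merge rule, and
any $r>0$, there are a periodic network with connected union and a
nonempty open set of initial configurations whose orbits have edges
shorter than $r$, do not converge, and satisfy ${\mathcal E}(s)=\infty$
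for all $s>0$.
\end{theorem}

Our arguments rely on compactness and give no explicit bound on the number
of agents or on the period. Finding such bounds, even on $S^2$, is an open
problem.

\section{Applications}\label{applications}

\subsection{Spaces That Force Universality}

Often the topology of $M$ settles the question by itself.

\begin{corollary}\label{topology}
Gossip is universal for:
\begin{itemize}
\item[\rm(a)] every metric on a closed connected $d$-manifold whose
universal cover is not diffeomorphic to $\R^d$;
\item[\rm(b)] every nonflat metric on the $2$-torus or the Klein bottle;
\item[\rm(c)] every closed connected hypersurface of $\R^{d+1}$,
$d\geq 2$, with its induced metric.
\end{itemize}
\end{corollary}

\proof
There is some positive curvature in each case: in (a) by the
Cartan--Hadamard theorem, in (b) by the Gauss--Bonnet theorem, and in (c)
at a point farthest from the origin.
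\proofend

Case (a) includes the spheres of dimension at least two, the rotation
group $SO(3)$, and the unitary groups $U(k)$, $k\geq 2$. Case (b) shows
how abrupt the transition is. The flat $2$-torus obeys Theorem~\ref{tame},
and any perturbation of its metric that is not flat makes it universal.

\subsection{Kuramoto Synchronization}

Let $M$ be a closed connected submanifold of a Euclidean space and let
$P_x$ be the orthogonal projection onto $T_xM$. The Kuramoto model for
identical oscillators on $M$~\cite{lohe,markdahl} is
\begin{equation}\label{kuramoto}
\dot x_i=\sum_{j\neq i}a_{ij}(t)\,P_{x_i}(x_j-x_i).
\end{equation}
On the unit circle, this is
$\dot\theta_i=\sum_ja_{ij}\sin(\theta_j-\theta_i)$.

\begin{theorem}\label{kuramoto-thm}
Suppose that the induced metric on $M$ has some positive curvature. For
any continuous $\Phi:[0,1]^m\to[0,1]^m$ and $\eps>0$, there exist $n$,
$\ell$, $T$, $\rho>0$, piecewise constant $T$-periodic couplings
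$a_{ij}(t)=a_{ji}(t)\in\{\rho,1\}$, and a connected open set $U$ such that
{\rm(U1)} and {\rm(U3)} hold for the flow~{\rm(\ref{kuramoto})}.
\end{theorem}

\proof
Consider two agents $x,y$ at a small distance $\lambda$, coupled only to
each other, with weight~$1$. Since the second fundamental form is normal
to $M$, we have $P_x(y-x)=\log_xy+O(\lambda^3)$. The velocities $\log_xy$
and $\log_yx$ leave the geodesic midpoint fixed. Hence the midpoint moves
at speed $O(\lambda^3)$, while $\dot\lambda=-2\lambda+O(\lambda^3)$. The
two agents thus converge, uniformly in their initial positions, to a
common point $\mu(x,y)$, and $\mu$ is a merge rule. Apply
Theorem~\ref{robust} to $\mu$. Give weight $1$ to each matching in turn,
long enough for each pair to end within $\eta/2$ of its limit. Then give
all other pairs a weight $\rho$ so small that no agent is displaced by
more than another $\eta/2$ during that time. Sampled at the switching
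times, the flow is an $\eta$-perturbed orbit.
\proofend

In this theorem all pairs attract each other at all times. On $S^d$,
$d\geq 2$, freezing the couplings at any instant gives a system that
synchronizes from almost every initial state~\cite{mtg}. Alternating among
such systems can produce a horseshoe.

\subsection{Bird Headings}

In the noiseless Vicsek rule~\cite{vicsek}, a bird replaces its heading by
the normalized sum of its own heading and those of its neighbors. On a
matching, this is exactly gossip on the sphere of directions. Over
prescribed networks, the rule is therefore universal for birds in $\R^3$,
whose headings lie on $S^2$. For birds in the plane, the headings lie on a
circle, and Theorem~\ref{tame} applies as long as matched headings differ
by less than $\pi/2$. We make no claim about networks defined by the
birds' positions.

\section{The Proofs}\label{proofs}

We prove Theorem~\ref{tame} and the implications
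(ii)$\Rightarrow$(iii)$\Rightarrow$(i) in~\S\ref{sec-tame}. The rest of
the paper proves Theorem~\ref{robust}, which contains
(i)$\Rightarrow$(ii), and Theorem~\ref{diverge}.

For $u\in T_yM$, the {\em Jacobi operator} $J_ua=R(a,u)u$ is a symmetric
endomorphism of $T_yM$ with $J_uu=0$. For orthonormal $a,u$, the number
$\ip{J_ua}{a}$ is the sectional curvature of their plane. A {\em Jacobi
field} along a geodesic $\gamma$ is a solution of $Z''=-J_{\gamma'}Z$. We
use the following standard fact constantly:
\begin{equation}\label{jacobi}
\parbox{0.85\textwidth}{The derivative of $(x,y)\mapsto[x,y]_\theta$ sends
$(a,b)$ to $Z(\theta)$, where $Z$ is the unique Jacobi field along the
geodesic from $x$ to $y$ with $Z(0)=a$ and $Z(1)=b$.}
\end{equation}
We refer to~\cite{kn} for the differential geometry and
to~\cite{rockafellar} for the convex analysis.

\subsection{Nonpositive Curvature}\label{sec-tame}

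If no sectional curvature is positive, the norm of a Jacobi field is
convex. By~(\ref{jacobi}), the speed of a midpoint is then at most the
average speed of the two ends. So a step of gossip with edges shorter than
$r_0$ does not lengthen any curve in $M^n$. This proves
(iii)$\Rightarrow$(i).

\paragraph{Proof of Theorem~\ref{tame}.}
Assume by induction that all $\delta_i(t)\leq\delta$, and let
$\{i,j\}\in G_t$. Slide $x_i$ to $x_i'$ and $x_j$ to $x_j'$ along shortest
geodesics. The two moving points remain less than $r_0/2+2\delta<r_0$
apart, so
$$
\delta_i(t+1)=\delta_j(t+1)\leq\tfrac12\bigl(\delta_i(t)+\delta_j(t)\bigr).
$$
This completes the induction. The potential
$\sum_{a,b}\max\{\delta_a,\delta_b\}$, taken over ordered pairs, is
nondecreasing in each variable and starts at no more than $n^2\delta$.
Replace $\delta_i$ and $\delta_j$ by their average. The terms $(i,j)$ and
$(j,i)$ lose $|\delta_i-\delta_j|$ in total and, by convexity, the sum of
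the other terms does not increase. Summing over all edges gives the bound.
\proofend

\paragraph{Proof that (ii) implies (iii).}
Take $m=1$, $\eps=1/4$, and a map $\Phi$ that vanishes outside
$(1/4,3/4)$ and has $\Phi(1/2)=1$. A {\em crossing} is an arc of
configurations along which $h$ goes from $[0,1/4]$ to $[3/4,1]$ or vice
versa. By (U1), the set $U$ contains a smooth crossing. By (U3), one
period turns a crossing into two consecutive crossings, which meet at the
image of a point where $h=1/2$. Each crossing has length at least
$\ell/4$, so after $k$ periods the arc has length at least $2^k\ell/4$.
Since a single step stretches curves by a bounded factor when $r<r_0$, the
growth is exponential at intermediate times too.
\proofend

\subsection{Formulas}\label{sec-formulas}

Fix a merge rule $\mu$ and a number $r>0$. We may decrease $r$, so we
assume that it is sufficiently small in terms of $M$ and $\mu$. A geodesic
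is {\em short} if its length is less than $r$.

A {\em formula} is a finite binary tree whose leaves are labeled by
variables and whose internal nodes are operations $[\cdot,\cdot]_\theta$,
with $0<\theta<1$. Its {\em domain} is the open set of inputs for which
the two arguments of every operation are less than $r$ apart. A formula is
smooth on its domain and commutes with the compact group $\Gamma$ of
isometries of $M$. In a {\em formula with constants}, leaves may also be
labeled by fixed points of $M$.

\paragraph{The idea behind the proof.}
A formula can read a variable as often as it likes without disturbing it,
whereas gossip moves both participants. We ignore this difference at first
and remove it in~\S\ref{sec-gossip} by replacing each variable with a
crowd of suitable size.

The derivatives of all formulas with a given value form a convex set, and
these sets are closed under interpolation by Jacobi fields. We show
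in~\S\ref{sec-convex} that such a family is rigid: it can be bounded only
in directions of nonpositive curvature. We use this fact twice. It first
gives a configuration that holds itself in place up to isometry, and that
serves as a supply of constants (\S\ref{sec-scaffold}). It then gives an
amplifier, made entirely of averaging operations. With the amplifier,
formulas can add, subtract, and multiply small signals, so they are dense
among continuous maps (\S\ref{sec-amplifier}).

\begin{lemma}\label{sites}
Any given point of $M$ is the first entry of a tuple
$o=(o_1,\ldots,o_k)$ of distinct points, called {\em sites}, with the
following properties. The graph that joins sites less than $r/2$ apart is
connected. Every $y\in M$ has a neighborhood that is parametrized
diffeomorphically by $\theta\mapsto f_\theta(o)$, where $f_\theta$ is a
formula in which $d$ of the operations have variable weights
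$\theta_1,\ldots,\theta_d$.
\end{lemma}

\proof
Let $e_1,\ldots,e_d$ be an orthonormal basis of $T_yM$ and put
$y_j^{\pm}=\exp_y(\pm re_j/4)$. Then
$[y_j^-,y_j^+]_{\theta_j}=\exp_y((2\theta_j-1)re_j/4)$. Combine these $d$
points by successive midpoints. At $\theta=(\frac12,\ldots,\frac12)$ the
result is $y$, and its derivative in $\theta_j$ is a positive multiple of
$e_j$. The inverse function theorem gives the neighborhood. Finitely many
of these neighborhoods cover $M$. Take the corresponding points $y_j^\pm$,
the given point, and enough further points to connect the graph.
\proofend

In particular, every point of $M$ is the value of a formula at $o$. Hence
the only isometry that fixes $o$ is the identity.

\subsection{Jacobi-Convex Families}\label{sec-convex}

Let $K$ be a compact space and consider the Banach spaces $C(K,T_yM)$, for
$y\in M$. Parallel transport, Jacobi operators, and the Jacobi equation
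act on them pointwise. If $K$ has $q$ points, an element is a $q$-tuple of
tangent vectors, which we call its {\em columns}, and we use the Euclidean
norm.

A family of nonempty closed convex sets $A_y\subseteq C(K,T_yM)$ is {\em
Jacobi-convex} if every Jacobi field along a short geodesic whose two end
values lie in $A$ lies in $A$ throughout. Such a field is linear in its
end values, so this property passes from convex sets to their closures. A
family is {\em parallel} if it is invariant under parallel transport. Let
$H_y$ be the closure of the holonomy group at $y$, a compact group of
isometries of $T_yM$.

\begin{lemma}\label{cones}
Let $C$ be a Jacobi-convex family of cones.
\begin{itemize}
\item[\rm(a)] $C$ is parallel.
\item[\rm(b)] If $\int_{H_y}ga\,dg=0$ for all $a\in C_y$, with $dg$ the
Haar measure, then $C_y$ is a linear subspace.
\item[\rm(c)] If the $C_y$ are subspaces, they are invariant under all
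Jacobi operators. If in addition $K$ is finite, the orthogonal projections
onto $C$ and $C^\perp$ map Jacobi fields to Jacobi fields.
\end{itemize}
\end{lemma}

\proof
(a) Let $z$ be the midpoint of a geodesic of small length $\lambda$ that
starts at $x$. The Jacobi field with end values $a$ and $0$ takes the
value $\frac12(\tau+O(\lambda^2))a$ at $z$, where $\tau$ is parallel
transport and the error term is a linear operator. Thus
$(\tau+O(\lambda^2))C_x\subseteq C_z$. Cut a piecewise geodesic path into
pieces of length $O(1/N)$ and compose these maps. The result is parallel
transport along the path, up to an error $O(1/N)$. Since the cones are
closed, transport along such paths preserves $C$. Other paths follow by
approximation.

(b) Suppose that $a\in C_y$ and $-a\notin C_y$. Some continuous linear
functional is nonnegative on $C_y$ and positive at $a$. Its integral over
the orbit $H_ya\subseteq C_y$ is positive, a contradiction.

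(c) Let $a\in C_y$ and let $u$ be small. The Jacobi field along
$\exp_y(tu)$ with end values $a$ and $0$ stays in $C$, which is a fixed
closed subspace in a parallel frame. Hence $J_ua=-Z''(0)\in C_y$. For
finite $K$, the complement $C^\perp$ is parallel, and it is invariant
under each $J_u$ by symmetry. So the Jacobi equation splits.
\proofend

We recall the basic facts about a parallel subbundle $E$ of $TM$, with
orthogonal projection $\Pi_E$. The metric is locally a product along $E$
and $E^\perp$. Every $J_u$ preserves both subbundles, and it vanishes on
$E^\perp$ when $u\in E$. The map $\Pi_E$ sends Jacobi fields to Jacobi
fields. We call $E$ {\em nonpositive} if $\ip{J_ua}{a}\leq 0$ for all
$a\in E$ and all $u$, at every point.

The next lemma is the source of the dichotomy. It follows the principle
that a bounded semigroup of linear maps preserves a norm~\cite{rota}. The
passage from convexity to parallelism is a nonsmooth relative of the
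theorem of Ivanov and Lytchak~\cite{ivanov} that Busemann convex Finsler
metrics are Berwald.

\begin{lemma}\label{bounded}
Let $W_y\subseteq T_yM$ be a Jacobi-convex family of compact sets, each
symmetric about the origin. Then their linear spans form a nonpositive
parallel subbundle $N$.
\end{lemma}

\proof
By scaling, the spans are Jacobi-convex, so $N$ is parallel by
Lemma~\ref{cones}. Assume that $N\neq 0$ and define a seminorm on each
tangent space by
$$
q(v)=\min\{\lambda\geq 0:\ \Pi_Nv\in\lambda W\}.
$$
The sets $\{q\leq 1\}$ are Jacobi-convex. We show in three steps that $q$
is invariant under parallel transport.

\smallskip
{\em Step 1: $q$ is locally Lipschitz on $TM$.}
Let $\dist(x,z)=\lambda$ be small. Extend the geodesic from $x$ through
$z$ to length $r/2$, and consider the Jacobi field with end values $a$ and
$0$. Its value at $z$ is $T_{xz}a$, where $T_{xz}=\tau+O(\lambda)$
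commutes with $\Pi_N$ and maps $W_x$ into $W_z$. Any point is joined to a
fixed base point by a bounded number of such steps, each with
$\|T_{xz}-\tau\|\leq 1/2$. It follows that every $W_z$ contains a ball of
$N_z$ of some fixed radius, so $q(v)=O(|v|)$ uniformly. Therefore
$$
q(\tau a)\leq q(T_{xz}a)+O(\lambda|a|)\leq q(a)+O(\lambda|a|).
$$
The same holds with $x$ and $z$ exchanged, which proves the claim.

\smallskip
{\em Step 2: $q$ is invariant under the geodesic flow.}
Let $\gamma:\R\to M$ be a geodesic. The field $X=\Pi_N\gamma'$ is both
parallel and Jacobi, so $(\alpha+\beta t)X$ is a Jacobi field for all
$\alpha,\beta$. If $X=0$ there is nothing to prove. Otherwise,
Jacobi-convexity shows that
$$
1/q(\gamma'(t))=\max\{\lambda:\ \lambda X(t)\in W\}
$$
is concave in $t$. A positive concave function on $\R$ is constant.

\smallskip
{\em Step 3: $q$ is parallel.}
Let $q$ be differentiable at $v\in TM$, with $q(v)>0$. By homogeneity,
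assume that $q(v)=1$. Let $\gamma$ be the geodesic with $\gamma'(0)=v$. By
Step~2, $q$ is differentiable at each $\gamma'(t)$. Write $\xi(t)$ and
$\omega(t)$ for the horizontal and vertical parts of its gradient there.
Homogeneity gives $\ip{\omega}{\gamma'}=1$.

Let $Z$ be a Jacobi field along $\gamma$. Suppose that $\ip{\omega}{Z}<0$
at both ends of a short segment. For small $\epsilon>0$, we then have
$q(\gamma'+\epsilon Z)\leq 1$ at both ends, hence throughout. It follows
that $\ip{\omega}{Z}\leq 0$ on the segment. Adding
$(\alpha+\beta t)\gamma'$ to $Z$ adds $\alpha+\beta t$ to
$\ip{\omega}{Z}$, so the function $\ip{\omega}{Z}$ lies below its chords.
The same is true for $-Z$. We conclude that
$$
\ip{\omega}{Z}\ \text{ is an affine function of $t$ for every Jacobi
field $Z$.}
$$
Jacobi fields provide local frames, so $\omega$ is smooth. If $Z(t_0)=0$,
then also $Z''(t_0)=0$, and
$0=\ip{\omega}{Z}''(t_0)=2\ip{\omega'(t_0)}{Z'(t_0)}$. Since $Z'(t_0)$ is
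arbitrary, $\omega'=0$. In particular, $\ip{\omega}{Z'}=\ip{\omega}{Z}'$
is constant for every Jacobi field.

The differential of the geodesic flow carries $(Z(0),Z'(0))$ to
$(Z(t),Z'(t))$. By Step~2, the sum $\ip{\xi}{Z}+\ip{\omega}{Z'}$ is thus
constant, and so is $\ip{\xi}{Z}$. We can prescribe $Z(0)$ arbitrarily and
make $Z$ vanish at a nearby time. Hence $\xi(0)=0$.

The set $\{q=0\}$ has measure zero. By Rademacher's theorem, the
horizontal derivative of $q$ vanishes almost everywhere on $TM$. Being
locally Lipschitz, $q$ is then constant along the flow of every smooth
horizontal vector field. This means that it is parallel.

\smallskip
Suppose now that $N$ is not nonpositive. Then $J_ua=\kappa a$ for some
$u$, some $\kappa>0$, and some $a\in N$ with $q(a)=1$. Let $Z$ be the
Jacobi field along $\exp(tu)$ with $Z(0)=a$ and $Z'(0)=0$. In a parallel
frame, $Z(\pm t)=(1-\kappa t^2/2)a+O(t^3)$. Since $q$ is parallel,
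$q(Z(\pm t))<1$ for small $t>0$. Jacobi-convexity gives $q(a)<1$, a
contradiction.
\proofend

\begin{lemma}\label{structure}
Let $K$ be finite and let $A$ be Jacobi-convex. Assume that, for each $y$
and each parallel vector field $X$ on $M$, the inner products of $X(y)$
with the columns of the elements of $A_y$ are bounded. Then:
\begin{itemize}
\item[\rm(a)] $A_y=B_y+L_y$, where $L$ is a parallel family of subspaces
invariant under the Jacobi operators and $B_y=A_y\cap L_y^\perp$ is
compact;
\item[\rm(b)] for each $j$, the $j$-th columns of the elements of $B-B$
lie in a nonpositive parallel subbundle;
\item[\rm(c)] there is a section $\sigma(y)\in A_y$ whose columns are
Killing vector fields.
\end{itemize}
\end{lemma}

\proof
Let $L_y$ be the recession cone of $A_y$, ie, the set of $a$ with
$A_y+a\subseteq A_y$. These closed cones are Jacobi-convex by linearity.
The columns of the Haar average of $a\in L_y$ are the projections of the
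columns of $a$ onto the space fixed by $H_y$. Vectors in that space extend
to parallel fields, so the hypothesis forces the average to vanish. By
Lemma~\ref{cones}, $L$ is a parallel family of subspaces, invariant under
the Jacobi operators. The set $B_y$ is the projection of $A_y$ onto
$L_y^\perp$, so $B$ is Jacobi-convex. Each $B_y$ is closed and has trivial
recession cone, hence is compact. This proves (a). Part (b) is
Lemma~\ref{bounded} applied to the set of $j$-th columns of $B-B$.

For (c), let $V_y$ be the span of $B_y-B_y$. These subspaces are
Jacobi-convex, so the Jacobi equation splits along $V$ and $V^\perp$.
Write $B_y=\beta(y)+B_y'$, with $\beta(y)\perp V_y$ and
$B'_y\subseteq V_y$. Then $\beta$ is a Jacobi field along every geodesic,
and $B'$ is Jacobi-convex. By (b), any Jacobi field $Z$ in $V$ satisfies
$$
(|Z|^2)''=2|Z'|^2-2\ip{J_{\gamma'}Z}{Z}\geq 0 .
$$
Let $\beta'(y)$ be the point of $B'_y$ nearest to the origin. Along a
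short geodesic, let $Z$ be the Jacobi field that agrees with $\beta'$ at
both ends. Then $|\beta'|^2\leq|Z|^2$, so $|\beta'|^2$ is convex along
geodesics. By Lemma~\ref{sites}, it is bounded by its maximum over the
sites. It is therefore constant. Consequently $|Z|\leq|\beta'|$, and
$Z=\beta'$ by uniqueness of the nearest point. So $\sigma=\beta+\beta'$ is
a section of $A$ that is Jacobi along every geodesic.

Let $Y$ be a column of $\sigma$. By~(\ref{jacobi}) and induction,
$Y(f(o))=Df(o)(Y(o_1),\ldots,Y(o_k))$ for every formula $f$ defined at
$o$. Taking $f=f_\theta$ in Lemma~\ref{sites} shows that $Y$ is smooth. We
finish as in Yano's theorem on affine vector fields~\cite{yano}. Along a
geodesic, $\ip{Y}{\gamma'}''=-\ip{J_{\gamma'}Y}{\gamma'}=0$. The function
$\ip{Y}{\gamma'}$ is bounded, hence constant. Thus
$\ip{\nabla_uY}{u}=0$ for all $u$, which is Killing's equation.
\proofend

We will apply Lemma~\ref{structure} to sets of derivatives of formulas,
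written as tuples of columns in a fixed basis of the input space. The
boundedness hypothesis is automatic for these. Indeed, if $X$ is parallel,
then $J_uX=0$, so $\ip{X}{Z}$ is affine for every Jacobi field $Z$.
By~(\ref{jacobi}), the $X$-component of the derivative of a formula is a
convex combination of the $X$-components at its leaves.

\subsection{The Scaffold}\label{sec-scaffold}

Give $M^k$ the product Riemannian metric and let $D(p)$ be the distance
from $p$ to the orbit $\Gamma o$, which is a compact submanifold. No
curvature assumption is needed for the next lemma.

\begin{lemma}\label{scaffold}
There is a tuple of formulas $F=(f_1,\ldots,f_k)$ such that $F(o)=o$ and
$D(F(p))\leq D(p)/2$ whenever $D(p)$ is small enough.
\end{lemma}

\proof
Let ${\mathcal A}_y$ be the set of derivatives $Df(o)$ of the formulas
with $f(o)=y$. It is nonempty by Lemma~\ref{sites}. It is convex because,
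when $f(o)=g(o)$, the formula $[f,g]_\theta$ has derivative
$(1-\theta)Df(o)+\theta Dg(o)$. By~(\ref{jacobi}), the closures $A_y$ are
Jacobi-convex. Let $\sigma$ be the section given by
Lemma~\ref{structure}(c). For each $\nu\in T_oM^k$, the field
$y\mapsto\sigma(y)\nu$ is Killing, so the vector
$(\sigma(o_1)\nu,\ldots,\sigma(o_k)\nu)$ is tangent to $\Gamma o$. Choose
$f_i$ with $f_i(o)=o_i$ and with $Df_i(o)$ so close to $\sigma(o_i)$ that
the component of $DF(o)\nu$ normal to $\Gamma o$ has norm at most
$|\nu|/4$ for all $\nu$.

A point $p$ near the orbit can be written as $g\exp_o\nu$, with
$g\in\Gamma$ and $|\nu|=D(p)$. Since $F$ commutes with $g$, we get
$D(F(p))=D(F(\exp_o\nu))\leq|\nu|/4+O(|\nu|^2)$.
\proofend

\subsection{The Amplifier}\label{sec-amplifier}

In this subsection $M$ has some positive curvature. Split $TM$
orthogonally into parallel subbundles that are irreducible under holonomy.
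The curvature tensor is the sum of its restrictions to the summands. So
one summand, $E$, contains a plane of positive curvature at some point
$y$. We fix $E$ and $y$, and we choose the sites so that $o_1=y$.

Near $y$, the manifold is a Riemannian product $\Lambda\times\Lambda'$,
with $\Lambda$ tangent to $E$. The factor $\Lambda'$ is a point if $E=TM$.
We identify $\Lambda$ with the slice through $y$. By~(\ref{jacobi}), the
derivative of a formula maps $E$ to $E$ and $E^\perp$ to $E^\perp$.

\begin{lemma}\label{algebra}
The algebra ${\mathcal B}$ generated by $H_y$ and the Jacobi operators at
$y$ contains every endomorphism of $E_y$, extended by zero on
$E_y^\perp$.
\end{lemma}

\proof
The restriction of ${\mathcal B}$ to $E_y$ is closed under transposition,
and so is its commutant. By irreducibility, a symmetric element of the
commutant is a scalar. A nonzero skew element would therefore be a
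multiple of an orthogonal complex structure $I$. Since $I$ commutes with
$H_y$, it extends to a parallel complex structure on $E$, and $\Lambda$ is
K\"ahler. For $u\in E_y$ we would have $J_uIu=IJ_uu=0$, so all holomorphic
sectional curvatures of $\Lambda$ at $y$ would vanish. These determine the
curvature tensor of a K\"ahler metric~\cite{kn}, which would vanish at
$y$. This contradicts the choice of $y$.

The commutant thus consists of scalars. By the double commutant theorem,
${\mathcal B}$ restricts to the full algebra ${\rm End}(E_y)$. The
operators $J_u$, $u\in E_y$, vanish on $E_y^\perp$ and are not all zero.
Since ${\rm End}(E_y)$ is simple, the two-sided ideal that they generate
in ${\mathcal B}$ is ${\rm End}(E_y)\oplus 0$.
\proofend

\begin{lemma}\label{amplifier}
There is a one-variable formula with constants $\varphi$ such that
$\varphi(y)=y$ and $D\varphi(y)$ is multiplication by $2$ on $E_y$ and has
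norm at most $1/2$ on $E_y^\perp$.
\end{lemma}

\proof
Let ${\mathcal A}_z$ be the set of derivatives at $y$ of the one-variable
formulas with constants that map $y$ to $z$. As before, these sets are
convex and their closures $A_z$ are Jacobi-convex. Write $A=B+L$ as in
Lemma~\ref{structure}. Constant formulas show that $0\in B_z$ for all $z$.
By part (b) of that lemma, each column of an element of $B_y$ lies in a
nonpositive parallel subbundle $N$. The space $N_y$ is invariant under
${\mathcal B}$. If $\Pi_EN_y$ were nonzero, Lemma~\ref{algebra} would give
$N_y\supseteq E_y$, which is impossible. Therefore $\Pi_EB_y=\{0\}$.

The identity map belongs to $A_y$. Write it as $b+a$, with $b\in B_y$ and
$a\in L_y$. Then $\Pi_E=\Pi_Ea$. This lies in $L_y$, because $L_y$ is
invariant under ${\mathcal B}$ and $\Pi_E\in{\mathcal B}$. A convex set
contains the relative interior of its closure. Hence ${\mathcal A}_y$
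contains $2\Pi_E+b'$ for every $b'$ in the relative interior of $B_y$, and
we can pick $b'$ of norm at most $1/2$. Let $\varphi$ be a formula with
this derivative. The range of $b'$ lies in $E_y^\perp$ and $D\varphi(y)$
preserves $E_y$, so $b'$ vanishes on $E_y$.
\proofend

\begin{lemma}\label{dense}
The point $y$ has a compact neighborhood $V=V_1\times V_2$, where $V_1$ is
a ball in $\Lambda$ centered at $y$, with the following property. For any
$m$, every continuous map $V^m\to V_1$ that depends only on the
$\Lambda$-coordinates of its arguments is a uniform limit of formulas with
constants whose domains contain $V^m$.
\end{lemma}

\proof
The derivative of $\varphi$ respects the splitting everywhere, so near $y$
we have $\varphi=\varphi_1\times\varphi_2$, where $\varphi_2$ is a
contraction of $\Lambda'$. We use Sternberg's theorem~\cite{sternberg}: a
smooth local contraction whose eigenvalues satisfy no resonance relation
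is smoothly conjugate to its linear part. It applies to $\varphi_1^{-1}$,
whose eigenvalues all equal $1/2$. We obtain a smooth chart $\psi$, from a
ball $\{|w|<\delta\}$ of $E_y$ onto a neighborhood of $y$ in $\Lambda$,
such that
$$
\psi(0)=y,\qquad D\psi(0)={\rm Id},\qquad
\varphi_1(\psi(w))=\psi(2w)\quad\text{for }|w|<\delta/2 .
$$
Choose $\delta$ and $V$ so that $V_1$ lies in the image of $\psi$ and so
that both this image and $V$ lie within $r/4$ of $y$.

Let $K=V^m$ and let ${\mathcal C}$ be the set of uniform limits of
formulas with constants defined on $K$. Call $\sigma\in C(K,T_zM)$ a {\em
signal at $z$} if there are maps $f_\epsilon\in{\mathcal C}$ with
$$
f_\epsilon=\exp_z\bigl(\epsilon\sigma+o(\epsilon)\bigr)
\qquad\text{uniformly on $K$, as }\epsilon\to0^+ .
$$
The signals at $z$ form a closed convex cone that contains the constant
maps. By~(\ref{jacobi}), these cones are Jacobi-convex. Let $S_z$ be the
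closure of the image of this cone under $\Pi_E$. The family $S$ is again
Jacobi-convex, and $H_y$ fixes no nonzero vector of $E_y$. By
Lemma~\ref{cones}, $S$ is a parallel family of subspaces, and $S_y$ is
invariant under ${\mathcal B}$. By Lemma~\ref{algebra}, there is a closed
subspace ${\mathcal F}\subseteq C(K,\R)$, containing the constants, such
that $S_y$ consists of all maps $K\to E_y$ with coordinates in
${\mathcal F}$.

We can pass back and forth between maps and signals:
\begin{align}
f\in{\mathcal C},\ \ \sup\dist(f,z)<r
&\quad\Longrightarrow\quad \Pi_E\log_zf\in S_z; \label{down}\\
\sigma\in S_y,\ \ \sup|\sigma|<\delta
&\quad\Longrightarrow\quad \psi\circ\sigma\in{\mathcal C}. \label{up}
\end{align}
For~(\ref{down}), take $f_\epsilon=[z,f]_\epsilon$. For~(\ref{up}), it is
enough to treat $\sigma=\Pi_E\sigma'$ with $\sigma'$ a signal, since
${\mathcal C}$ is closed. The $\Lambda$-coordinate of the corresponding
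$f_\epsilon$ is $\psi(\epsilon\sigma+o(\epsilon))$. Take
$\epsilon=2^{-j}$ and apply $\varphi$ exactly $j$ times. The intermediate
values stay in the domain of $\varphi$. The $\Lambda$-coordinate becomes
$\psi(\sigma+o(1))$, and the $\Lambda'$-coordinate tends to that of $y$.
This proves~(\ref{up}).

For $z$ in the image of $\psi$ and $b\in E_z$, put
$\vartheta(w)=\ip{b}{\log_z\psi(w)}$. Combining~(\ref{up}), (\ref{down}),
and parallel transport from $z$ to $y$, we find that
$\vartheta\circ\sigma\in{\mathcal F}$ whenever $\sigma\in S_y$ and
$\sup|\sigma|<\delta$. The functions $\vartheta$ cannot all be affine. If
they were, every geodesic of $\Lambda$ would be an affinely parametrized
line in the chart $\psi$, and $\Lambda$ would be flat near $y$. So some
$\vartheta$ has a second derivative $c\neq0$ at some point $w$ in some
direction $e$. For $f\in{\mathcal F}$,
$$
\epsilon^{-2}\bigl(\vartheta(w+\epsilon fe)+\vartheta(w-\epsilon fe)
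-2\vartheta(w)\bigr)\longrightarrow cf^2
$$
uniformly as $\epsilon\to0$. (Extracting powers by difference quotients is
a standard device in the theory of neural networks~\cite{leshno}.) Thus
${\mathcal F}$ is closed under squaring, hence is an algebra.

By~(\ref{down}), applied to the variables themselves, ${\mathcal F}$
contains the normal coordinates of the $\Lambda$-part of each argument. By
the Stone--Weierstrass theorem, it contains every continuous function of
these coordinates. If $f:V^m\to V_1$ is as in the statement, then
$\psi^{-1}\circ f\in S_y$, and $f\in{\mathcal C}$ by~(\ref{up}).
\proofend

We now let the scaffold supply the constants. Fix $\ell<r/10$ so that
$V_1$ contains the ball of radius $3\ell$ about $y$ in $\Lambda$. Fix a
unit vector $e\in E_y$ and encode $\theta\in[0,1]$ by the point
$$
\chi(\theta)=\exp_y(\ell(1+\theta)e).
$$
For $(p,z)\in M^k\times M^m$, let $\bar h_j(p,z)$ be the point of $[0,1]$
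nearest to $\dist(p_1,z_j)/\ell-1$. For $\delta,\zeta>0$, define the
compact sets
$$
X_0=\bigl\{(p,z):\ \dist(p,o)\leq\delta,\ \
\dist(z_j,\chi([0,1]))\leq\zeta\ \text{ for all }j\bigr\},
\qquad X=\Gamma X_0 .
$$

\begin{lemma}\label{machine}
For any continuous $\Phi:[0,1]^m\to[0,1]^m$ and $\eps>0$, there are
arbitrarily small $\delta,\zeta$ and a tuple of formulas
$\Theta=(F,g_1,\ldots,g_m)$, without constants, that maps $X$ into its
interior and satisfies
$\|\bar h\circ\Theta-\Phi\circ\bar h\|_\infty<\eps$ on $X$.
\end{lemma}

\proof
For $z\in V^m$, let $\theta_j(z)$ be the point of $[0,1]$ nearest to
$\lambda_j/\ell-1$, where $\lambda_j$ is the distance from $y$ to the
$\Lambda$-coordinate of $z_j$. Take $\zeta$ so small that the
$\zeta$-neighborhood of $\chi([0,1])$ lies in $V$. By Lemma~\ref{dense},
some formula with constants is within $\zeta/8$ of
$\chi(\Phi_j(\theta(z)))$ on $V^m$. Replace each of its constants $c$ by a
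formula $f(p)$ with $f(o)=c$, and call the result $g_j(p,z)$. If $\delta$
is small enough, then $g_j$ is defined on $X_0$ and is within $\zeta/4$ of
$\chi(\Phi_j(\theta(z)))$ there.

Let $(p,z)\in X_0$. By Lemma~\ref{scaffold}, some isometry $g$ brings
$F(p)$ within $\delta/2$ of $o$. As $\delta\to0$, we have $F(p)\to o$ and
hence $go\to o$. Since $\Gamma$ is compact and only the identity fixes
$o$, the isometry $g$ tends uniformly to the identity. For small $\delta$,
it therefore moves no point by more than $\zeta/4$, and $g\Theta(p,z)$
lies in the interior of $X_0$. Moreover, up to errors
$O((\delta+\zeta)/\ell)$, we have $\bar h(p,z)=\theta(z)$ and
$\bar h(\Theta(p,z))=\Phi(\theta(z))$. Uniform continuity of $\Phi$ gives
the inequality on $X_0$ when $\zeta$, and then $\delta$, are small enough.
Both conclusions extend to $X$, because $\Theta$ commutes with isometries
and $\bar h$ is invariant under them.
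\proofend

\subsection{From Formulas to Gossip}\label{sec-gossip}

A {\em $\mu$-formula} is a formula in which every operation is $\mu$.

\begin{lemma}\label{anyrule}
On any compact subset of its domain, a formula is a uniform limit of
$\mu$-formulas in which the same variables occur and all operations act on
points less than $r$ apart.
\end{lemma}

\proof
For dyadic $\theta$, the point $[x,y]_\theta$ is obtained by repeated
bisection. It is therefore enough to approximate the midpoint on the pairs
with $\dist(x,y)\leq\lambda$, for each $\lambda<r$. Let $e(\lambda)$ be
the infimum of the uniform error over all $\mu$-formulas whose operations,
on such pairs, act on points at most $\lambda$ apart. By~(\ref{merge}),
$e(\lambda)\leq C\lambda^3$. Since $r$ is small, we may assume that
$C\lambda^3<\lambda/1000$ and that the midpoint is $0.51$-Lipschitz in
each argument.

Let $g$ be a $\mu$-formula with error at most $e\leq\lambda/1000$ at scale
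$0.55\lambda$. Let $z=[x,y]_{1/2}$. Start from $c=\mu(x,y)$ and iterate
$$
c\ \longleftarrow\ g\bigl(g(x,c),\,g(c,y)\bigr).
$$
Suppose that $\dist(c,z)=b\leq\lambda/100$, as is true initially. Then
$c$ is within $0.51\lambda$ of both $x$ and $y$. The two inner values lie
within $0.51b+e$ of $[x,y]_{1/4}$ and $[x,y]_{3/4}$ respectively, so they
are less than $0.55\lambda$ apart. The new $c$ is within
$$
1.02(0.51b+e)+e\leq0.53b+2.02e\leq\lambda/100
$$
of $z$. After enough iterations the error is below $5e$. Hence
$e(\lambda)\leq5e(0.55\lambda)$. Iterating this inequality gives
$e(\lambda)\leq C\lambda^3(5\cdot0.55^3)^j$ for all $j$. Since
$5\cdot0.55^3<1$, we have $e(\lambda)=0$.
\proofend

Let $\Theta=(\Theta_1,\ldots,\Theta_\kappa)$ be a tuple of $\mu$-formulas
in $\kappa\geq2$ variables. We call it {\em irreducible} if variable $i$
occurs in $\Theta_i$ for each $i$, and if the directed graph with an arc
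$j\to i$ whenever variable $j$ occurs in $\Theta_i$ is strongly connected.

\begin{lemma}\label{crowds}
Let $\Theta$ be irreducible, map a compact set $X\subseteq M^\kappa$ into
its interior, and have all its operations act on points less than $r$
apart on $X$. For any $\eps>0$, there are $\varrho\in(0,\eps)$, $\eta>0$,
and a periodic network with connected union, whose period consists of
$\kappa!$ blocks of steps called {\em passes}, with the following
properties.

At the start of each pass, every agent has a type in
$\{1,\ldots,\kappa\}$. All types occur, and the types repeat after each
period. Say that a configuration {\em represents} $p\in X$ if every agent
of type $j$ is within $\varrho$ of $p_j$. Then, on any $\eta$-perturbed
orbit, a pass turns a configuration that represents $p\in X$ into one that
represents some $p'\in X$ with $\dist(p',\Theta(p))\leq\eps$. All edges
used in the pass are shorter than $r$.
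\end{lemma}

\proof
Since $\mu(x,x)=x$, we can pad the formulas into complete binary trees of
a common depth $q$. Let $c_{ij}$ be the number of leaves of $\Theta_i$
labeled $j$. The matrix $(2^{-q}c_{ij})$ is rational, stochastic, and
irreducible. Its stationary distribution is thus proportional to a vector
of positive integers $n_i$, and
\begin{equation}\label{balance}
\sum_in_ic_{ij}=2^qn_j .
\end{equation}
Take $n_i$ copies of the tree $\Theta_i$. A {\em role} is a leaf of one of
these copies. We view a leaf labeled $j$ in a copy of $\Theta_i$ as an arc
from $j$ to $i$. By~(\ref{balance}), every vertex of this multigraph has
equal in-degree and out-degree. So the arcs split into simple directed
cycles, loops included, each of length at most $\kappa$. There is one
agent per role, and the type of an agent is the tail of its current role.
A pass goes as follows.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
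\begin{itemize}
\item[\bf[1]] Within each copy of a tree, index the agents by the binary
addresses of their leaves. In step $a=1,\ldots,q$, match the agents whose
addresses differ only in the $a$-th bit from the bottom.
\item[\bf[2]] For each $i$, arrange the agents in the $n_i$ copies of
$\Theta_i$ along a path. Sweep the edges of the path, one at a time, a
fixed number of times.
\item[\bf[3]] Give each agent the role that follows its current one on its
cycle.
\end{itemize}}}
\end{center}

Step [3] is only bookkeeping. It gives type $i$ to the agents that have
just evaluated $\Theta_i$. After $\kappa!$ passes, every agent has its
original role, so the network is periodic. Step [2] connects all the
agents of each new type. Step [1] of the next pass connects those of type
$j$ to those of the subsequent type $i$ whenever $c_{ij}>0$. By
irreducibility, the union of the matchings is connected.

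Ignore the perturbations for now. After $a$ steps of [1], all agents below
a node of height $a$ sit at the value of that node, computed from the
positions of the agents at its leaves. By uniform continuity, for any
small $b_0>0$ we can choose $\varrho<b_0$ so that all edges are shorter
than $r$ and the agents evaluating $\Theta_i$ end within $b_0$ of
$\Theta_i(p)$.

In normal coordinates on a ball of radius $b$, the rule $\mu$ is the
arithmetic mean up to an error $O(b^2)$. In Euclidean space, repeated
sweeps bring all the agents on a path to their mean at a uniform rate. So
there is a number of sweeps, the same for all small $b$, that moves a
group contained in a ball of radius $b$ into a ball of radius $b/2$
centered within $b$ of the old center. Repeating this, step [2] brings the
group within $\varrho/2$ of a point $p_i'$, with
$\dist(p_i',\Theta_i(p))\leq2b_0$. Choose $b_0$ so small that this implies
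$p'\in X$ and $\dist(p',\Theta(p))\leq\eps$.

A pass is a finite composition of continuous maps, and the configurations
that represent points of $X$ form a compact set. So, for small $\eta$, the
perturbations change the outcome by less than $\varrho/2$ and keep the
edges shorter than $r$.
\proofend

\paragraph{Proof of Theorem~\ref{robust}.}
Lemma~\ref{crowds} performs $\kappa!$ passes per period, and we want to
apply $\Phi$ only once. We therefore add a clock as an extra coordinate.
Put $\kappa=k+m+1$ and $\nu=\kappa!$. These numbers do not depend on
$\Phi$ or $\eps$. Let $\tilde\Phi$ be a continuous self-map of
$[0,1]^{m+1}$ such that, whenever $|c-j/\nu|\leq1/(4\nu)$,
$$
\tilde\Phi(\theta,c)=
\begin{cases}
(\theta,\,(j+1)/\nu)&\text{if }0\leq j\leq\nu-2;\\
(\Phi(\theta),\,0)&\text{if }j=\nu-1 .
\end{cases}
$$
Apply Lemma~\ref{machine} to $\tilde\Phi$, with a small accuracy $\eps'$.
Its two conclusions persist under small uniform changes of $\Theta$ on
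$X$. We make two such changes.

First, declare two of the $k$ scaffold variables adjacent if their sites
are less than $r/2$ apart. Declare each of the other $m+1$ variables
adjacent to variable $1$, and every variable adjacent to itself. This
graph is connected. For small $\delta$ and $\zeta$, the value of
$\Theta_i$ at a point of $X$ is less than $r$ away from each coordinate
$p_j$ adjacent to $i$. For each such $j$ in turn, replace $\Theta_i$ by
$[\Theta_i,p_j]_\theta$ with a tiny $\theta$. Second, use
Lemma~\ref{anyrule} to replace all the formulas by $\mu$-formulas. The
resulting tuple is irreducible.

Apply Lemma~\ref{crowds} with a small enough tolerance. The points
represented at the start of consecutive passes then satisfy
$$
\|\bar h(p')-\tilde\Phi(\bar h(p))\|_\infty\leq2\eps' .
$$
Number the agents so that agent $0$ initially has type $1$ and agent $j$
has type $k+j$, for $1\leq j\leq m$. For $\theta\in[0,1]^m$, let
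$x^\theta$ be the configuration that places every agent exactly at its
coordinate of
$$
(o,\chi(\theta_1),\ldots,\chi(\theta_m),\chi(0))\in X .
$$
Then $h(x^\theta)=\theta$. Let $U$ be the set of configurations at
distance less than $\varrho$ from some $x^\theta$ in the maximum metric.
This set is open and connected, and (U1) and (U2) hold.

Assume that $2\eps'\leq1/(4\nu)$. By induction, the clock is within
$2\eps'$ of $j/\nu$ after $j<\nu$ passes of any period, and it returns
within $2\eps'$ of $0$ at the end of the period. During the first $\nu-1$
passes, the other $m$ coordinates of $\bar h$ drift by at most
$2\nu\eps'$. The last pass applies $\Phi$, with error at most $2\eps'$. At
multiples of the period, the agents have their initial types, so $h$
differs from the first $m$ coordinates of $\bar h$ by at most
$2\varrho/\ell$. Since $\nu$ and $\ell$ were fixed before $\eps'$ and
$\varrho$, uniform continuity of $\Phi$ gives (U3). This completes the
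proofs of Theorems~\ref{robust} and~\ref{main}.
\proofend

\paragraph{Proof of Theorem~\ref{diverge}.}
Take $\Theta=F$ and $X=\{D\leq\delta\}$, with $\delta$ small. By
Lemma~\ref{scaffold}, $\Theta$ maps $X$ into its interior. Make it an
irreducible tuple of $\mu$-formulas as above, and apply
Lemma~\ref{crowds}. We obtain a network of some period $T$ and an open set
of orbits whose diameter, at the start of each period, is at least
$c=\dist(o_1,o_2)/2$.

Let $\lambda$ be the length of the longest edge in a given period. No
agent moves by more than $\lambda$ in a step. Two agents that are matched
during the period are therefore within $(2T+1)\lambda$ of each other at
its start. The union of the matchings is connected, so
$\lambda\geq c/(n(2T+1))$. Every period thus contains an edge of at least
this length, and one of its ends moves by at least half of it. The orbit
does not converge, and ${\mathcal E}(s)=\infty$ for all $s>0$.
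\proofend

\end{document}
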